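\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof. }}{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cone}{cone}

\begin{document}
\title{On nonsingular optimality equations in linear copositive and semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an arbitrary linear copositive problem that has an optimal solution. We prove that its optimal value, an optimal solution, and an optimal solution of its extended dual are coordinates of a \emph{simple} root of a system of polynomial equations of bounded degree and polynomial size. No constraint qualification, strict complementarity, nondegeneracy or uniqueness is assumed. For a semidefinite problem with $n$ variables and matrices of order $p$, the value and an optimal solution require at most $(n+1)^2+(p+1)^2$ equations. Thus, however degenerate the problem is, there is a locally quadratically convergent Newton iteration for it with polynomial cost per step. Like an optimal basis in linear programming, the system depends on the instance, and we do not claim that it can be found in polynomial time.

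The proof assigns weights to the immobile indices of a linear matrix inequality. We show that a greatest admissible assignment exists and that it has no infinitesimal deformations.
\end{abstract}

\section{Introduction}

In a problem of linear \emph{Copositive Programming}, a linear function is minimized under the condition that an affine matrix function defines a quadratic form which is non-negative on the non-negative orthant. Such problems model many hard discrete and quadratic problems \cite{Bomze,Burer}, and they include linear \emph{Semidefinite Programming} (SDP).

Two properties of Linear Programming hold with no regularity assumptions. The first is strong duality. The second is the existence of an optimal basis: if a linear program is solvable, then some optimal solution is determined by a \emph{nonsingular} system of equations formed from the data, however degenerate the program is.

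The first property has been recovered for SDP and for Copositive Programming. Facial reduction \cite{BW} gives a strong dual in abstract form. Ramana \cite{Ramana} found an explicit one for SDP; see also \cite{RTW,LP}. Kostyukova and Tchemisova \cite{KT} constructed an explicit strong dual of a copositive problem from its \emph{immobile indices}, the indices of the constraints that no feasible point can make slack. They gave a dual of polynomial size in \cite{KT2}.

The known counterparts of the second property need additional assumptions. The optimality equations of SDP are nonsingular under strict complementarity and primal and dual nondegeneracy \cite{AHO}. Their nonsmooth form is nonsingular under the two nondegeneracy conditions \cite{CS}. The superlinear convergence result of \cite{LSZ} drops nondegeneracy but keeps strict complementarity. For the copositive cone, local descriptions of the complementarity set by equations are studied in \cite{K}.

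Without such assumptions, a residual $\ep$ in a matrix inequality of order $p$ may correspond to an error $\ep^{1/2^{p-1}}$ in the solution \cite{Sturm}. Rank information can be used to obtain a polynomial system with an isolated solution \cite{KNZ}, but the natural rank equations can have a root of multiplicity $2^{p-1}$ (see Section~\ref{sdp}). General deflation \cite{LVZ} makes an isolated root simple. However, each of its steps roughly doubles the system, and the number of steps is bounded only in terms of the multiplicity.

In this paper we show that the second property holds for \emph{every} linear copositive or semidefinite problem that has an optimal solution, with a system of polynomial size (Theorems~\ref{main} and~\ref{sdpthm}). The system satisfies a local Lipschitz error bound, and Newton's method applied to it converges locally quadratically. To our knowledge, this is new even for SDP. The result is local: the system depends on the instance, and we give no polynomial bound on the cost of finding it or a starting point.

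The main step is Theorem~\ref{rigid}. Ramana's dual arranges the immobile indices of a matrix inequality in levels. We replace the levels by real weights and make these weights as large as possible. A kernel vector of the relevant Jacobian would allow some weight to be increased, so the Jacobian has full rank. Weights $1,\frac12,\frac14,\dots$ are implicit in Sturm's error bound \cite{Sturm}. The idea of comparing an extremal filtration with that of the associated graded object comes from invariant theory \cite{Kempf,RR}, although no result of that theory is used here.

Section~\ref{models} defines regular systems and relates a copositive constraint to small semidefinite ones. Section~\ref{weights} studies the weighted immobile indices. The main theorem is proved in Section~\ref{cop}. Section~\ref{sdp} treats SDP, and Section~\ref{concl} concludes.

\section{Linear copositive problem and its semidefinite models}\label{models}

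Let $\cS(p)$ be the space of real symmetric $p\times p$ matrices, with $A\bullet B=\operatorname{trace}(AB)$. We write $A\succeq0$ if $A$ is positive semidefinite, and set
$$\COP^p=\{A\in\cS(p):t^\top At\ge0\ \ \forall t\in\R^p_+\},\qquad \CP^p=\cone\{tt^\top:t\in\R^p_+\}.$$
Here $\cone$ denotes the convex conic hull. For an index set $J$, the symbols $t_J$ and $A_J$ denote a subvector and a principal submatrix. Consider the problem
\begin{equation}\label{P}
\min_{x\in\R^n}\ c^\top x\quad\text{s.t.}\quad A_0+\sum_{j=1}^n x_jA_j\in\COP^p .
\end{equation}
Its \emph{data} are the entries of $c,A_0,\dots,A_n$, which may be arbitrary real numbers. Its optimal value is denoted by $v^*$.

\begin{definition}\label{regular}
A real vector $y$ is \emph{regular over} a real vector $\theta$, with \emph{size} $\sigma$, if there are a polynomial map $\Phi$ in two groups of variables and a point $u^*\in\R^\sigma$ such that:
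\begin{itemize}
\item $\Phi$ has rational coefficients and total degree at most six;
\item $\Phi(\theta,u^*)=0$, and the Jacobian $\Phi'_u(\theta,u^*)$ has rank $\sigma$;
\item every entry of $y$ is an entry of $u^*$.
\end{itemize}
\end{definition}

By keeping $\sigma$ equations with independent gradients, we can always make the system square and nonsingular.

\begin{proposition}\label{compose}
If $y$ is regular over $\theta$ with size $\sigma$, and $y'$ is regular over $(\theta,y)$ with size $\sigma'$, then $(y,y')$ is regular over $\theta$ with size $\sigma+\sigma'$.
\end{proposition}

Indeed, the joint system has a block triangular Jacobian. In particular, a rational polynomial of degree at most six in quantities already obtained can be introduced as one new unknown. We use these facts without further mention.

\begin{proposition}\label{zero}
Let $A$ be copositive, $t\ge0$, $t^\top At=0$ and $J=\supp t$. Then $At\ge0$, $(At)_J=0$ and $A_J\succeq0$.
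\end{proposition}

These are the first and second order necessary conditions for a minimum at $t$; see \cite{Diananda}.

\medskip
In the rest of this section, $\cA:\R^N\to\cS(s)$ is a linear map and
$$C=\{z\in\R^N:\cA(z)\in\COP^s\}.$$
Let $T$ be the standard simplex in $\R^s$. An index $t\in T$ is \emph{immobile} if $t^\top\cA(z)t=0$ for all $z\in C$. For a subspace $E\supset C$ and $J\subset\{1,\dots,s\}$, define the polytope
$$T(E,J)=\{t\in T:\ \supp t\subset J,\ \ (\cA(z)t)_J=0\ \ \forall z\in E\}.$$
It consists of immobile indices. The vertices of these polytopes will be called the \emph{basic indices} of $E$. There are finitely many of them. A vertex is the unique solution of the linear equations active at it. Hence each basic index is regular, with size $s$, over the coefficients of $\cA$ and a basis of $E$.

Let $\Omega(E)$ be the set of those $t\in T$ whose support contains the support of no basic index. It is a union of faces of $T$, so it is compact (possibly empty). The next lemma is a variant of \cite[Lemma 1]{KT}. Its proof uses the support reduction of the Procedure DAM of that paper.

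\begin{lemma}\label{cuts}
A vector $z\in E$ belongs to $C$ if and only if $\cA(z)\tau\ge0$ for all basic indices $\tau$ and $t^\top\cA(z)t\ge0$ for all $t\in\Omega(E)$.
\end{lemma}

\begin{proof}
Necessity follows from Proposition~\ref{zero}. Conversely, let $t\ge0$ and $\supp\tau\subset\supp t$ for a basic index $\tau$. Then $t=t'+\rho\tau$, where $\rho>0$ and $t'\ge0$ has smaller support. Since $\cA(z)\tau\ge0$, we have $t^\top\cA(z)t\ge t'^\top\cA(z)t'$. Repeating this step, we reach zero or a positive multiple of a point of $\Omega(E)$.
\end{proof}

A \emph{model} on $E$ is a block diagonal linear matrix function $\cB(z)$, $z\in E$, with at most $N+1$ blocks of the form $\cA(z)_J$ and at most $N+1$ scalar blocks $(\cA(z)\tau)_k$, where the $\tau$ are basic indices of $E$. Its order is at most $(N+1)(s+1)$.

\begin{lemma}\label{model}
{\rm(a)} If $E\ne\spn C$, then there is a model $\cB$ on $E$ such that the cone $C'=\{z\in E:\cB(z)\succeq0\}$ contains $C$ and does not span $E$.

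{\rm(b)} Let $E=\spn C$. Let a linear form $\ell$ be non-negative on $C$ and vanish at $z^0\in C$. Then there are a model $\cB$ on $E$ and a matrix $Y\succeq0$ such that $\cB(z^0)\succeq0$ and $\ell(z)=Y\bullet\cB(z)$ for all $z\in E$.
\end{lemma}

\begin{proof}
We work in the space of linear forms on $E$. Let $\Delta$ be the convex hull of the forms $t^\top\cA(z)t$, $t\in\Omega(E)$. Let $\Gamma$ be the cone generated by the forms $(\cA(z)\tau)_k$ with basic $\tau$. Then $\Delta$ is compact and $\Gamma$ is polyhedral. By Lemma~\ref{cuts}, $C$ is the dual cone of $\cone\Delta+\Gamma$.

\emph{Case 1: $0\in\Delta+\Gamma$.} By Carath\'eodory's theorem,
\begin{equation}\label{dep}
\sum_i\gamma_i\,t_i^\top\cA(z)t_i+\sum_j\lambda_j(\cA(z)\tau_j)_{k_j}=0\qquad\forall z\in E,
\end{equation}
where $t_i\in\Omega(E)$, the coefficients are positive, each sum has at most $N+1$ terms, and the first sum is not empty. Form $\cB$ from the blocks $\cA(z)_{J_i}$, $J_i=\supp t_i$, and $(\cA(z)\tau_j)_{k_j}$.

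On $C$ all terms of (\ref{dep}) are non-negative and hence zero, so $C\subset C'$ by Proposition~\ref{zero}. On $C'$ the terms vanish for the same reason, and $\cA(z)_{J_1}\succeq0$ gives $(\cA(z)t_1)_{J_1}=0$. If $C'$ spanned $E$, then $T(E,J_1)$ would contain $t_1$ and so would have a vertex. This contradicts $t_1\in\Omega(E)$. Thus (a) holds, and this case cannot occur under the assumption of (b).

\emph{Case 2: $0\notin\Delta+\Gamma$.} By separation, there is $\bar z\in E$ at which all forms from $\Gamma$ are non-negative and all forms from $\Delta$ are at least $1$. (If $\Delta=\emptyset$, take $\bar z=0$.) Then $\bar z\in C$, and for every $z$ in the dual cone $\Gamma^*\subset E$ we have $z+\rho\bar z\in C$ for large $\rho$. Hence $\spn C=\spn\Gamma^*$.

If this space is not $E$, then $\Gamma$ contains a line. So a positive combination of at most $N+1$ nonzero generators of $\Gamma$ is zero. These generators form the model required in (a).

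To prove (b), note that $\cone\Delta+\Gamma$ is closed. Indeed, if a sequence $\rho_kd_k+h_k$ with $\rho_k\ge0$, $d_k\in\Delta$, $h_k\in\Gamma$ converges, then evaluation at $\bar z$ shows that $\rho_k$ is bounded. Therefore $\ell$ belongs to this cone. It can be written as the left-hand side of (\ref{dep}) with at most $N$ terms, all of which vanish at $z^0$. Form $\cB$ as in Case~1. Then $\cB(z^0)\succeq0$ by Proposition~\ref{zero}, and we take $Y$ with the blocks $\gamma_i(t_it_i^\top)_{J_i}$ and $\lambda_j$.
\end{proof}

\section{Weighted immobile indices of a linear matrix inequality}\label{weights}

In this section $\cB:\R^N\to\cS(s)$ is an arbitrary linear map. Set
\begin{align*}
C_{\cB}&=\{z\in\R^N:\cB(z)\succeq0\},\\
R&=\{t\in\R^s:\cB(z)t=0\ \ \forall z\in C_{\cB}\},\\
M&=\{Y\in\cS(s):Y\bullet\cB(z)=0\ \ \forall z\in\R^N\}.
\end{align*}
Thus $R$ is the space of immobile indices of the inequality $\cB(z)\succeq0$. A relative interior point $\bar z$ of $C_{\cB}$ has $\ker\cB(\bar z)=R$, and therefore
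\begin{equation}\label{span}
\spn C_{\cB}=\{z:\cB(z)R=0\}.
\end{equation}

A basis $Q=(q_1,\dots,q_s)$ of $\R^s$ with \emph{weights} $w\in[0,1]^s$ defines the subspaces
$$V_a=\spn\{q_i:w_i\ge a\},\qquad V_a^+=\spn\{q_i:w_i>a\},\qquad a\in[0,1].$$
The family $V=(V_a)$ is called a \emph{filtration}. Every decreasing left-continuous family of subspaces with $V_0=\R^s$ arises in this way. The \emph{total weight} is $\sum_iw_i=\int_0^1\dim V_a\,da$. Put
$$F_d=\spn\{tr^\top+rt^\top:\ t\in V_a,\ r\in V_b,\ a+b\ge d\}.$$

\begin{definition}\label{adm}
A filtration $V$ is \emph{admissible} for a subspace $M\subset\cS(s)$ if for every $a\in(0,1]$ there is $Y_a\in M\cap F_{2a}$ such that
$$y^\top Y_ay>0\qquad\forall y\in(V_a^+)^\perp\setminus V_a^\perp .$$
\end{definition}

If $V$ is admissible for $M$ and $g$ is invertible, then $gV$ is admissible for $gMg^\top$. So we may pass to \emph{adapted coordinates}, in which $Q=I$, by replacing $\cB$ with $Q^\top\cB Q$ and $M$ with $Q^{-1}MQ^{-\top}$. In these coordinates the conditions on $Y_a\in M$ read
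\begin{equation}\label{coord}
\begin{gathered}
(Y_a)_{ij}=0\ \text{ if }\ w_i+w_j<2a,\\
(Y_a)_{I(a)}\ \text{ is positive definite, where }\ I(a)=\{i:w_i=a\}.
\end{gathered}
\end{equation}

\begin{lemma}\label{greatest}
There is a greatest admissible filtration $V$ for $M$: every admissible filtration $V'$ satisfies $V'_a\subset V_a$ for all $a$. Moreover, $V_0^+=R$.
\end{lemma}

\begin{proof}
\emph{Step 1: the sum $(V_a+V'_a)$ of two admissible filtrations is admissible.} This step holds for any subspace $M$. The matrix $Y_a+Y'_a$ lies in $M$ and in the space $F_{2a}$ of the sum. The quadratic form of $Y_a$ vanishes on $V_a^\perp$, so it is non-negative on $(V_a^+)^\perp$. The same holds for $Y'_a$ and $V'$. If $y$ is orthogonal to $V_a^++V_a'^{+}$ but not to $V_a+V'_a$, then both forms are non-negative at $y$ and at least one is positive.

\emph{Step 2: the total weight attains its maximum.} Let $(Q,w)$ be admissible, and use adapted coordinates. Let $\Pi(w)$ be the polytope of all $w'\in[0,1]^s$ such that
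\begin{gather*}
w'_i+w'_j\ge2w'_k\ \text{ whenever }\ w_i+w_j\ge2w_k,\\
w'_i=0\ \text{ whenever }\ w_i=0 .
\end{gather*}
We claim that $(Q,w')$ is admissible for every $w'\in\Pi(w)$.

Taking $i=j$, we see that $w_i\ge w_k$ implies $w'_i\ge w'_k$. So a nonempty set $\{i:w'_i=a'\}$ with $a'>0$ has the form $I(a_1)\cup\dots\cup I(a_r)$, where $a_1>\dots>a_r>0$. Each $Y_{a_l}$ has zero entries wherever $w'_i+w'_j<2a'$. Let $J_l=I(a_l)\cup\dots\cup I(a_r)$. By (\ref{coord}), the submatrix $(Y_{a_l})_{J_l}$ has a positive definite block on $I(a_l)$ and is zero elsewhere. Hence, if $Y_{J_{l+1}}$ is positive definite, then so is $(Y+\rho Y_{a_l})_{J_l}$ for large $\rho$. Starting from $Y=Y_{a_r}$, we obtain a combination of $Y_{a_1},\dots,Y_{a_r}$ that is positive definite on $J_1$. This proves the claim.

There are only finitely many different polytopes $\Pi(w)$, and $w\in\Pi(w)$. So the weight vectors of admissible filtrations form a compact set, which contains $0$. Let $V$ have maximal total weight. By Step~1, it is the greatest admissible filtration.

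\emph{Step 3: $V_0^+=R$.} Use adapted coordinates, and let $z\in C_{\cB}$. Suppose that $a>0$ and that the rows of $\cB(z)$ with $w_i>a$ are zero. Then
$$0=Y_a\bullet\cB(z)=(Y_a)_{I(a)}\bullet\cB(z)_{I(a)},$$
so the rows with $w_i=a$ are zero too. Descending induction gives $V_0^+\subset R$.

Suppose that $V_0^+\ne R$. Let $L_0$ be the space of those matrices $\cB(z)$ that vanish outside the block $I(0)$. No element of $L_0$ is positive definite on this block. Hence some nonzero matrix $Y^0\succeq0$ on $I(0)$ is orthogonal to $L_0$. The orthogonal complement of $L_0$ in this block is $\{Y_{I(0)}:Y\in M\}$, so $Y^0=Y_{I(0)}$ for some $Y\in M$.

Change the basis vectors of weight zero so that $Y^0=\diag(I,0)$. Give the vectors of the identity block a weight $\ep\in(0,1]$ that is at most half of every positive weight. The old matrices $Y_a$ still satisfy (\ref{coord}), and $Y$ satisfies it for $a=\ep$. This contradicts maximality.
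\end{proof}

Now fix the greatest filtration and use adapted coordinates. For $Y\in\cS(s)$, let $Y^{[d]}$ be the matrix obtained by keeping only the entries with $w_i+w_j=d$. Define the graded space
$$\overline M=\bigoplus_d\ \{Y^{[d]}:\ Y\in M\cap F_d\}.$$

\begin{lemma}[Rigidity]\label{nostab}
Let $\delta>0$, and let $\Xi\in\R^{s\times s}$ satisfy $\Xi_{ij}=0$ unless $w_j-w_i=\delta$. If $\Xi Y+Y\Xi^\top\in\overline M$ for all $Y\in\overline M$, then $\Xi=0$.
\end{lemma}

\begin{proof}
Suppose that $\Xi\ne0$. We first enlarge the filtration for $\overline M$, and then transfer a small part of the gain to $M$.

Put $g_r=\exp(r\Xi)$. The assumption gives $g_r\overline Mg_r^\top=\overline M$. The filtration $V$ is admissible for $\overline M$, with the matrices $Y_a^{[2a]}$. Hence so is each $g_rV$, and by Step~1 above so is
$$V'_a=\sum_{r=0}^{s-1}g_rV_a=\sum_{k=0}^{s-1}\Xi^kV_a .$$
The second equality holds because $\Xi^s=0$ and a Vandermonde matrix is invertible.

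The matrix $\Xi$ maps the coordinate subspace $\R^{I(b)}$ into $\R^{I(b-\delta)}$. Therefore each $V'_a$ is the direct sum of its intersections with the subspaces $\R^{I(b)}$. Choose in every $\R^{I(b)}$ a basis adapted to the chain of these intersections. This change of coordinates commutes with $Y\mapsto Y^{[d]}$. After it, $V$ and $V'$ are both given by the standard basis, with weights $w$ and $w'\ge w$. Since $\Xi\ne0$ lowers weights, some $V_a$ is not invariant under $\Xi$. Thus $w'\ne w$.

Set $w^\ep=(1-\ep)w+\ep w'$. For small $\ep>0$ we have
\begin{gather}
w^\ep_i=w^\ep_k\iff(w_i,w'_i)=(w_k,w'_k),\label{lex1}\\
w_i+w_j>2w_k\ \Longrightarrow\ w_i^\ep+w_j^\ep>2w_k^\ep.\label{lex2}
\end{gather}
Let us show that the standard basis with the weights $w^\ep$ is admissible for $M$.

Take $k$ with $w_k^\ep>0$; then $w'_k>0$. Let $Y'\in\overline M$ satisfy (\ref{coord}) for the weights $w'$ and $a=w'_k$. By the definition of $\overline M$, there is $Y\in M\cap F_{2w_k}$ with $Y^{[2w_k]}=(Y')^{[2w_k]}$. If $Y_{ij}\ne0$, then either $w_i+w_j>2w_k$, or $w_i+w_j=2w_k$ and $w'_i+w'_j\ge2w'_k$. In both cases $w^\ep_i+w^\ep_j\ge2w^\ep_k$, in the first one by (\ref{lex2}). By (\ref{lex1}), the submatrix of $Y$ on $\{i:w_i^\ep=w_k^\ep\}$ is a principal submatrix of the positive definite block of $Y'$. So $Y$ satisfies (\ref{coord}) for the weights $w^\ep$ and $a=w_k^\ep$.

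The total weight of $w^\ep$ exceeds that of $w$, a contradiction.
\end{proof}

We can now write down the equations. Return to the original coordinates. The greatest filtration defines an increasing chain of subspaces
$$E_d=\{z\in\R^N:\ q_i^\top\cB(z)q_j=0\ \text{ whenever }\ w_i+w_j>d\},\qquad d\ge-1 .$$
Here $E_{-1}=\ker\cB$ and $E_2=\R^N$. By (\ref{span}) and Lemma~\ref{greatest}, $E_0=\spn C_{\cB}$. Choose a basis $z^1,\dots,z^N$ of $\R^N$ and numbers $d_k\ge-1$ with $E_d=\spn\{z^k:d_k\le d\}$.

For any chain of subspaces there is a chain of coordinate sets onto which these subspaces project bijectively. Hence, after renumbering the basis vectors together with their weights, the two bases can be taken in the form
\begin{equation}\label{chart}
q_j=e_j+\sum_{i:\,w_i<w_j}Q_{ij}e_i,\qquad z^k=e_k+\sum_{l:\,d_l>d_k}Z_{lk}e_l ,
\end{equation}
where the $e_i$ are unit vectors. The coefficients in (\ref{chart}) solve the system
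\begin{equation}\label{sys}
q_i^\top\cB(z^k)\,q_j=0\qquad\text{for all }i,j,k\text{ with }w_i+w_j>d_k .
\end{equation}
This system has at most $\binom s2+\binom N2$ unknowns. It is cubic in them and linear in the coefficients of $\cB$. The numbers $w_i$ and $d_k$ only select the unknowns and the equations, so for given $s$ and $N$ there are finitely many such systems.

\begin{theorem}\label{rigid}
For every linear map $\cB:\R^N\to\cS(s)$, the Jacobian of system (\ref{sys}) with respect to the coefficients in (\ref{chart}) has full column rank at the solution given by the greatest admissible filtration. At this solution, the vectors $q_i$ with $w_i>0$ form a basis of $R$, and the vectors $z^k$ with $d_k\le0$ form a basis of $\spn C_{\cB}$.
\end{theorem}

\begin{proof}
Only the first assertion remains to be proved. Let $L=\{Q^\top\cB(z)Q:z\in\R^N\}$. In adapted coordinates, $L=M^\perp$. Put
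\begin{gather*}
G_d=\{X\in\cS(s):X_{ij}=0\text{ if }w_i+w_j>d\},\\
\overline L=\bigoplus_d\ \{X^{[d]}:X\in L\cap G_d\}.
\end{gather*}
For $X\in L\cap G_d$ and $Y\in M\cap F_d$ we have $X^{[d]}\bullet Y^{[d]}=X\bullet Y=0$. Since $\dim\overline L=\dim L$ and $\dim\overline M=\dim M$, it follows that $\overline L=\overline M^\perp$. Set $X_k=Q^\top\cB(z^k)Q\in L\cap G_{d_k}$. The matrices $X_k^{[d_k]}$ span $\overline L$.

Let $(\dot Q,\dot Z)$ be in the kernel of the Jacobian. Put $\Theta=Q^{-1}\dot Q$ and $\dot X_k=Q^\top\cB(\dot z^k)Q\in L$. By (\ref{chart}), $\Theta_{ij}=0$ unless $w_i<w_j$. The linearized equations state that
\begin{equation}\label{lin}
\Theta^\top X_k+X_k\Theta+\dot X_k\in G_{d_k},\qquad k=1,\dots,N .
\end{equation}

Suppose that $\Theta\ne0$. Let $\delta>0$ be the largest difference $w_j-w_i$ with $\Theta_{ij}\ne0$, and let $\Xi\ne0$ be the part of $\Theta$ where $w_j-w_i=\delta$. By (\ref{lin}), $\dot X_k\in L\cap G_{d_k+\delta}$ and
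$$\Xi^\top X_k^{[d_k]}+X_k^{[d_k]}\Xi=-\dot X_k^{[d_k+\delta]}\in\overline L .$$
So the operator $X\mapsto\Xi^\top X+X\Xi$ preserves $\overline L$. Its adjoint $Y\mapsto\Xi Y+Y\Xi^\top$ then preserves $\overline M$, which contradicts Lemma~\ref{nostab}.

Thus $\dot Q=0$, and (\ref{lin}) gives $\dot z^k\in E_{d_k}$. By (\ref{chart}), the coordinates of $\dot z^k$ with $d_l\le d_k$ are zero, and a vector of $E_{d_k}$ is determined by these coordinates. Hence $\dot Z=0$.
\end{proof}

The next lemma allows an optimal value to be included among the unknowns.

\begin{lemma}\label{value}
Let $f,g$ be linear forms on $\R^N$. Suppose that $v^*\in\R$, $Y\succeq0$ and $z^0\in C_{\cB}$ satisfy
$$f(z)-v^*g(z)=Y\bullet\cB(z)\ \ \forall z,\qquad g(z^0)=1,\qquad f(z^0)=v^* .$$
Put $\cB_v(z)=\diag(\cB(z),\,vg(z)-f(z))$. Take system (\ref{sys}) for $\cB_{v^*}$ and replace $v^*$ in it by a new unknown $v$. Then the Jacobian still has full column rank at $v=v^*$ and the solution of Theorem~\ref{rigid}.
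\end{lemma}

\begin{proof}
Here $R$, $q_i$, $z^k$ refer to $\cB_{v^*}$. The matrix $\widehat Y=\diag(Y,1)\succeq0$ is orthogonal to all $\cB_{v^*}(z)$, so its range lies in $R$. Since $\cB_{v^*}(z^0)\succeq0$, we have $z^0=\sum_{d_k\le0}\alpha_kz^k$ and $\cB_{v^*}(z^0)R=0$.

Let $(\dot Q,\dot Z,\dot v)$ be in the kernel, and put $\dot z=\sum_{d_k\le0}\alpha_k\dot z^k$. For $w_i,w_j>0$, combine the linearized equations with the coefficients $\alpha_k$. The terms containing $\dot Q$ vanish, and we get
$$q_i^\top\bigl(\cB_{v^*}(\dot z)+\dot v\diag(0,1)\bigr)q_j=0 .$$
Hence the matrix in brackets is orthogonal to $\widehat Y$, which means that $\dot v=0$. Theorem~\ref{rigid} now gives $\dot Q=0$ and $\dot Z=0$.
\end{proof}

\section{Nonsingular optimality equations for Linear Copositive Programming}\label{cop}

\begin{lemma}\label{copspan}
Let $\cA:\R^N\to\cS(s)$ be linear and $C=\{z:\cA(z)\in\COP^s\}$. Then some basis of $\spn C$ and some relative interior point of $C$ are regular over the coefficients of $\cA$, with size $O(N^3s^2)$.
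\end{lemma}

\begin{proof}
We maintain a subspace $E\supset C$ and a matrix $H$ whose columns are a basis of $E$. At the start $E=\R^N$ and $H=I$.

While $E\ne\spn C$, take the model $\cB$ of Lemma~\ref{model}(a). Adjoin the linear equations for its basic indices, and then system (\ref{sys}) for the map $y\mapsto\cB(Hy)$. The coefficients of this map have degree at most three in the quantities already obtained, so the new equations have degree at most six. By Theorem~\ref{rigid}, they give a regular basis of $\spn C'$ in the coordinates $y$. Multiplying by $H$, we obtain a basis of the next subspace $E=\spn C'$.

Each round adds $O(N^2s^2)$ unknowns and lowers $\dim E$, so there are at most $N$ rounds. When $E=\spn C$, the relative interior of $C$ is open in $E$ and contains a point $H\alpha$ with rational $\alpha$.
\end{proof}

\begin{lemma}[Primal solution]\label{primal}
Suppose that problem (\ref{P}) has an optimal solution. Then $v^*$ and some relative interior point $x^*$ of the optimal set are regular over the data, with size $O(n^3p^2)$.
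\end{lemma}

\begin{proof}
For $z=(z_0,x)\in\R^{n+1}$, put
\begin{equation}\label{hom}
\cA(z)=\diag\Bigl(z_0A_0+\sum_jx_jA_j,\ z_0\Bigr),\qquad f(z)=c^\top x,\qquad g(z)=z_0 .
\end{equation}
Let $C$ be the corresponding cone, and let $z^0=(1,x^0)$ with $x^0$ optimal. The form $\ell=f-v^*g$ is non-negative at the points of $C$ with $z_0>0$. Since $\ell(z)=\ell(z+z^0)$, it is non-negative on all of $C$.

Lemma~\ref{copspan} gives a regular basis $H$ of $\spn C$. Take $\cB$ and $Y$ from Lemma~\ref{model}(b), and adjoin the equations for the basic indices of $\cB$. Lemma~\ref{value}, applied in the coordinates $z=Hy$, shows that $v^*$ is regular.

Finally, apply Lemma~\ref{copspan} to $\diag(\cA(z),\,v^*g(z)-f(z))$. The section $z_0=1$ of the corresponding cone is the optimal set. The lemma gives a regular relative interior point $(\bar z_0,\bar x)$ of this cone, and $\bar z_0>0$. It remains to adjoin the equations $\bar z_0x^*=\bar x$.
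\end{proof}

We turn to the dual side. The end of the next proof uses a density argument of the kind used for rational factorizations in \cite{DSV}.

\begin{lemma}\label{factors}
Let $\cA:\R^N\to\cS(s)$ be linear, and define $a(t)\in\R^N$ by $a(t)^\top z=t^\top\cA(z)t$. Let $b\in\cone\{a(t):t\ge0\}$. Then there are at most $N$ vectors $t_i\ge0$ with $b=\sum_ia(t_i)$ that are regular over $b$ and the coefficients of $\cA$, with size polynomial in $N$ and $s$.
\end{lemma}

\begin{proof}
We maintain at most $N$ entrywise non-negative matrices $P_l$, each with $s$ rows and at most $s$ columns, such that
$$b\in K:=\cone\{a(P_lr):\ r\ge0,\ l=1,2,\dots\}.$$
At the start there is one matrix, $P_1=I$. We may assume that $b\ne0$.

Suppose that $b$ is not in the relative interior of $K$. Then the cone
$$\{z:\ P_l^\top\cA(z)P_l\text{ is copositive for all }l,\ \ -b^\top z\ge0\}$$
contains a vector that is not orthogonal to $K$. This cone is given by one block diagonal copositive constraint, whose coefficients we introduce as new unknowns. Lemma~\ref{copspan} gives a regular relative interior point $y$ of it. Then $y$ is not orthogonal to $K$, and $b^\top y=0$.

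Write $b=\sum_ia(P_{l_i}r_i)$ with at most $N$ nonzero vectors $r_i\ge0$. Each $r_i$ is a zero of the copositive matrix $B_i=P_{l_i}^\top\cA(y)P_{l_i}$. Let $J_i=\supp r_i$. By Proposition~\ref{zero}, a positive multiple of $r_i$ lies in the polytope
$$\Bigl\{r\ge0:\ \sum_kr_k=1,\ \ \supp r\subset J_i,\ \ (B_ir)_{J_i}=0\Bigr\},$$
all of whose points are zeros of $B_i$. So $r_i$ is a non-negative combination of at most $s$ vertices of this polytope. These vertices are regular over $B_i$; let them be the columns of $S_i$. Replace the matrices $P_l$ by the matrices $P_{l_i}S_i$. The new cone contains $b$ and lies in $K\cap y^\perp$, so its dimension is smaller.

After at most $N$ rounds, each of polynomial size, $b$ is in the relative interior of $K$. The vectors $a(P_lr)$ with rational $r\ge0$ generate a convex cone with the same closure as $K$, and hence with the same relative interior. By Carath\'eodory's theorem,
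$$b=\sum_i\gamma_i^2\,a(P_{l_i}r_i)$$
with $\gamma_i>0$, rational $r_i\ge0$ and linearly independent vectors $a(P_{l_i}r_i)$. These equations have a Jacobian of full column rank with respect to $\gamma$. Put $t_i=\gamma_iP_{l_i}r_i$.
\end{proof}

The \emph{extended dual} of problem (\ref{P}) with $m_0$ levels, introduced in \cite{KT}, is
\begin{equation}\label{ED}
\begin{aligned}
\max\ \ &-(U+W_{m_0})\bullet A_0\\
\text{s.t.}\ \ &(U+W_{m_0})\bullet A_j=c_j,\quad 1\le j\le n,\\
&(U_m+W_{m-1})\bullet A_j=0,\quad 0\le j\le n,\ \ 1\le m\le m_0,\\
&\begin{pmatrix}U_m&W_m\\W_m^\top&D_m\end{pmatrix}\in\CP^{2p},\quad 1\le m\le m_0,\\
&U\in\CP^p,\qquad W_0=0 .
\end{aligned}
\end{equation}
We use two facts from \cite[Lemmas 2 and 3]{KT}. For every $m_0$, the objective value of any feasible point of (\ref{ED}) is at most $v^*$. If (\ref{P}) has an optimal solution, then for some finite $m_0$ the value $v^*$ is attained. A polynomial bound on the number of levels is known \cite{KT2}. For completeness we prove the bound that we need.

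\begin{lemma}\label{levels}
If problem (\ref{P}) has an optimal solution, then problem (\ref{ED}) with $m_0=n+2$ attains the value $v^*$.
\end{lemma}

\begin{proof}
For a $p\times p$ matrix $W$, let $\phi(W)=(W\bullet A_j)_{j=0}^n\in\R^{n+1}$. Define $K_0=\phi(\CP^p)$ and
\begin{gather*}
T_m=\{t\ge0:-\phi(tt^\top)\in K_{m-1}\},\\
K_m=K_0+\cone\{\phi(t\lambda^\top):t\in T_m,\ \lambda\ge0\}.
\end{gather*}
We claim that $K_m$ is the set of vectors $\phi(U+W_m)$ allowed by the last three lines of (\ref{ED}) with $m_0=m$. Argue by induction. Write the $m$th block matrix as a sum of outer squares of vectors $(t_i,\lambda_i)\ge0$. The $m$th group of equations gives $t_i\in T_m$, so $\phi(U+W_m)\in K_m$. Conversely, let $t\in T_m$, say $-\phi(tt^\top)=\phi(U'+W_{m-1})$. The outer square of $(t,\lambda)$ plus $\diag(U',0)$ is then an allowed $m$th block with $W_m=t\lambda^\top$. Sums of allowed solutions are allowed, and the claim follows.

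The cones $K_m$ increase. The set $T_{m+1}$ depends only on the subspace $K_m\cap(-K_m)$. So the sequence is constant from the first $m$ for which this subspace equals $K_{m-1}\cap(-K_{m-1})$. By counting dimensions, this $m$ is at most $n+2$. Since $(-v^*,c)$ belongs to some $K_m$, it belongs to $K_{n+2}$.
\end{proof}

The main theorem is a consequence of Lemmas~\ref{primal}--\ref{levels}.

\begin{theorem}\label{main}
Suppose that the linear copositive problem (\ref{P}), with data $\theta$, has an optimal solution. Then there is a square system $\Phi(\theta,u)=0$ of polynomial equations with rational coefficients, of degree at most six and of size polynomial in $n$ and $p$, which has a root $u^*$ with nonsingular Jacobian $\Phi'_u(\theta,u^*)$ whose coordinates include
\begin{itemize}
\item the optimal value $v^*$ and a relative interior point $x^*$ of the optimal set;
\item an optimal solution of the extended dual (\ref{ED}) with $m_0=n+2$, together with non-negative factorizations of its completely positive matrices.
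\end{itemize}
For $v^*$ and $x^*$ alone, $O(n^3p^2)$ equations suffice.
\end{theorem}

\begin{proof}
Lemma~\ref{primal} gives $v^*$ and $x^*$. Add to the constraints of (\ref{ED}) the equation stating that the objective equals $v^*$. The resulting system is feasible by Lemma~\ref{levels}. Direct sums and principal submatrices of completely positive matrices are completely positive. Therefore the system can be viewed as $(n+3)(n+1)$ linear equations on the diagonal blocks of one completely positive matrix of order $(2n+5)p$. Apply Lemma~\ref{factors}, and adjoin the entries of the blocks, which are quadratic in the factors.
\end{proof}

\begin{corollary}\label{newton}
Under the assumption of Theorem~\ref{main}, there are $\kappa>0$ and a neighbourhood $\mathcal U$ of $u^*$, both depending on the instance, with the following properties.
\begin{enumerate}
\item[\rm(i)] $\|u-u^*\|\le\kappa\|\Phi(\theta,u)\|$ for all $u\in\mathcal U$.
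\item[\rm(ii)] Newton's method for $\Phi(\theta,u)=0$, started in $\mathcal U$, converges quadratically to $u^*$. The number of arithmetic operations in one step is polynomial in $n$ and $p$.
\item[\rm(iii)] For all $\tilde\theta$ close enough to $\theta$, the system $\Phi(\tilde\theta,u)=0$ has a unique root $\tilde u\in\mathcal U$, and $\|\tilde u-u^*\|\le\kappa\|\tilde\theta-\theta\|$.
\end{enumerate}
Moreover, there is an algorithm in the real number model which, for every problem (\ref{P}) having an optimal solution and every $\ep\in(0,\frac14)$, finds $v^*$ and an optimal solution to within $\ep$ in
$$c(\theta)+\operatorname{poly}(n,p)\,\log\log(1/\ep)$$
arithmetic operations and comparisons. Here $c(\theta)$ is finite and independent of $\ep$, and the polynomial is independent of the data.
\end{corollary}

\begin{proof}
Statements (i)--(iii) are standard properties of a simple root.

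For the algorithm, enumerate the countably many triples $(\Phi,u^0,r)$, where $\Phi$ is a square rational system within the bounds of Theorem~\ref{main}, $u^0$ is a rational point, and $r\in(0,1]$ is rational. For each triple, test whether $\Phi(\theta,\cdot)$ has a root $u^*$ such that: its first coordinates are $v^*$ and an optimal solution; $\|u^0-u^*\|\le r/2$; and whenever $\|u-u^*\|\le r$, the Newton iterate $u^+$ of $u$ is defined and $\|u^+-u^*\|\le\|u-u^*\|^2/r$. This is a first-order statement about $\theta$, so Tarski's procedure decides it. By (ii), some triple passes the test. After that, $k$ Newton steps from $u^0$ give an error of at most $2^{-2^k}$.
\end{proof}

\begin{remark}
In (iii), $\tilde u$ approximates the solution of the \emph{original} problem. The problem with data $\tilde\theta$ may be infeasible or may have a quite different value. Thus, once $\Phi$ is known, an error in the data causes only a proportional error in the answer. The approximations in Corollary~\ref{newton} need not be feasible points.
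\end{remark}

\begin{remark}
For $E=\spn C$, the set of immobile indices is the union of the polytopes $T(E,J)$, by Proposition~\ref{zero}. So every vertex of its convex hull is a basic index, and by Lemma~\ref{copspan} it is regular with polynomial size.
\end{remark}

\section{Linear SDP}\label{sdp}

Consider the problem
\begin{equation}\label{S}
\min_{x\in\R^n}\ c^\top x\quad\text{s.t.}\quad A_0+\sum_{j=1}^nx_jA_j\succeq0 .
\end{equation}
Here no models are needed, and two systems of the form (\ref{sys}) suffice.

\begin{theorem}\label{sdpthm}
Suppose that problem (\ref{S}) has an optimal solution. Then its optimal value and some relative interior point of its optimal set are regular over the data, with size at most $(n+1)^2+(p+1)^2$. Consequently, the conclusions of Corollary~\ref{newton} hold for problem (\ref{S}).
\end{theorem}

\begin{proof}
Define $\cA,f,g$ by (\ref{hom}). System (\ref{sys}) for $\cA$ gives a basis $H$ of $E=\spn C_{\cA}$. For $z\in E$ the matrix $\cA(z)$ vanishes on $R$, and for some $z\in E$ it is positive definite on $R^\perp$. As in Lemma~\ref{primal}, the form $f-v^*g$ is non-negative on $C_{\cA}$. By semidefinite duality under the Slater condition, there is $Y\succeq0$ with $f(z)-v^*g(z)=Y\bullet\cA(z)$ on $E$.

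Apply Lemma~\ref{value} to $\cB(y)=\cA(Hy)$. This second system determines $v^*$ and a basis of the span of the cone whose section $z_0=1$ is the optimal set. Some rational combination $(\bar z_0,\bar x)$ of this basis lies in the relative interior of the cone. Substitute it into the $n$ equations $\bar z_0x^*=\bar x$. All equations have degree at most five, and the number of unknowns is at most
$$\binom{p+1}2+\binom{p+2}2+2\binom{n+1}2+1+n=(p+1)^2+(n+1)^2 .$$
\end{proof}

\begin{remark}
If the value of (\ref{S}) is finite but not attained, it is still regular with polynomial size. Indeed, Ramana's dual \cite{Ramana} is a semidefinite problem of polynomial size, written directly from the data, which attains this value. Theorem~\ref{sdpthm} applies to it.
\end{remark}

Let us compare system (\ref{sys}) with the equations that use only the rank of a solution. Following \cite{Sturm}, consider the constraints
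$$X\succeq0,\qquad X_{pp}=1,\qquad X_{11}=0,\qquad X_{k+1,k+1}=X_{kp},\quad k=1,\dots,p-2 .$$
Their only solution is $e_pe_p^\top$. The substitution $X=yy^\top$, $y_p=1$, gives $y_1^2=0$ and $y_k=y_{k+1}^2$. This reduces to $y_{p-1}^{2^{p-1}}=0$, a root of multiplicity $2^{p-1}$.

The way in which the weights remove a multiplicity can be seen for
$$\cB(z)=\begin{pmatrix}0&0&z_3\\0&z_3&z_2\\z_3&z_2&z_1\end{pmatrix}.$$
The cone $C_{\cB}$ is generated by $(1,0,0)$. The condition that $\cB(1,\xi,\eta)$ has rank one reads $\eta=\xi^2$, $\xi^3=0$, so it has a triple root. Now take $w=(1,\frac12,0)$ and $d=(0,\frac12,1)$. The bases (\ref{chart}) are
\begin{gather*}
q_1=(1,\alpha,\beta),\qquad q_2=(0,1,\gamma),\qquad q_3=(0,0,1),\\
z^1=(1,\xi,\eta),\qquad z^2=(0,1,\zeta),\qquad z^3=(0,0,1).
\end{gather*}
System (\ref{sys}) contains the six equations
\begin{gather*}
\gamma+\xi=0,\qquad \gamma^2+2\xi\gamma+\eta=0,\qquad \beta+\xi\alpha+\eta=0,\\
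\alpha+\zeta=0,\qquad 2\gamma+\zeta=0,\qquad \alpha+\gamma=0,
\end{gather*}
for which the origin is a simple root. The last three equations come from the infeasible directions $z^2$ and $z^3$, which the rank condition ignores.

\section{Conclusions and future work}\label{concl}

Extended duals show that degeneracy of a copositive or semidefinite problem does not prevent a strong dual of polynomial size. We have shown that, when an optimal solution exists, degeneracy also does not prevent a nonsingular system of optimality equations of polynomial size. For a linear matrix inequality, the role of an optimal basis is played by the greatest admissible filtration of the space of immobile indices.

We have not bounded the constants $\kappa$ and $c(\theta)$ or the size of the neighbourhood $\mathcal U$, and the search used in Corollary~\ref{newton} is not a practical method. The natural next question is whether a filtration with the property of Lemma~\ref{nostab} can be identified efficiently, for instance from the iterates of an interior-point method. A positive answer would give a practical quadratically convergent final phase for degenerate semidefinite problems.

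\begin{thebibliography}{99}

\bibitem{AHO} F. Alizadeh, J.-P. A. Haeberly, M. L. Overton, Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results, \emph{SIAM J. Optim.} 8 (1998), 746--768.

\bibitem{Bomze} I. M. Bomze, Copositive optimization -- recent developments and applications, \emph{European J. Oper. Res.} 216 (2012), 509--520.

\bibitem{BW} J. M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, \emph{J. Math. Anal. Appl.} 83 (1981), 495--530.

\bibitem{Burer} S. Burer, On the copositive representation of binary and continuous nonconvex quadratic programs, \emph{Math. Program.} 120 (2009), 479--495.

\bibitem{CS} Z. X. Chan, D. Sun, Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming, \emph{SIAM J. Optim.} 19 (2008), 370--396.

\bibitem{Diananda} P. H. Diananda, On non-negative forms in real variables some or all of which are non-negative, \emph{Proc. Cambridge Philos. Soc.} 58 (1962), 17--25.

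\bibitem{DSV} M. Dutour Sikiri\'c, A. Sch\"urmann, F. Vallentin, Rational factorizations of completely positive matrices, \emph{Linear Algebra Appl.} 523 (2017), 46--51.

\bibitem{Kempf} G. R. Kempf, Instability in invariant theory, \emph{Ann. of Math.} 108 (1978), 299--316.

\bibitem{KNZ} V. Kolmogorov, S. Naldi, J. Zapata, Certifying solutions of degenerate semidefinite programs, \emph{SIAM J. Optim.} 35 (2025).

\bibitem{K} O. I. Kostyukova, Properties of the complementarity set for the cone of copositive matrices, arXiv:2404.17375 (2024).

\bibitem{KT} O. I. Kostyukova, T. V. Tchemisova, On strong duality in linear copositive programming, arXiv preprint (April 2020).

\bibitem{KT2} O. I. Kostyukova, T. V. Tchemisova, An exact explicit dual for the linear copositive programming problem, \emph{Optim. Lett.} 17 (2023), 107--120.

\bibitem{LVZ} A. Leykin, J. Verschelde, A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, \emph{Theoret. Comput. Sci.} 359 (2006), 111--122.

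\bibitem{LP} M. Liu, G. Pataki, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, \emph{Math. Program.} 167 (2018), 435--480.

\bibitem{LSZ} Z.-Q. Luo, J. F. Sturm, S. Zhang, Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming, \emph{SIAM J. Optim.} 8 (1998), 59--81.

\bibitem{Ramana} M. V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, \emph{Math. Program.} 77 (1997), 129--162.

\bibitem{RTW} M. V. Ramana, L. Tun\c{c}el, H. Wolkowicz, Strong duality for semidefinite programming, \emph{SIAM J. Optim.} 7 (1997), 641--662.

\bibitem{RR} S. Ramanan, A. Ramanathan, Some remarks on the instability flag, \emph{T\^ohoku Math. J.} 36 (1984), 269--291.

\bibitem{Sturm} J. F. Sturm, Error bounds for linear matrix inequalities, \emph{SIAM J. Optim.} 10 (2000), 1228--1248.

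\end{thebibliography}

\end{document}
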